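\documentclass[conference, 10pt, letterpaper, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dir}{\operatorname{dir}}

\begin{document}

\title{Strictly Positive Discrete Channels That Polarize Identically under Ar{\i}kan's Transformation Are Isomorphic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sakai and Iwata call two channels equivalent if their corresponding polar synthetic channels have the same $\alpha$-mutual information for every order $\alpha$.
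This paper asks which channels are equivalent.
We consider Ar{\i}kan's transformation for finite-output channels over a finite abelian group.
If one of two equivalent channels has strictly positive transition probabilities, we prove that they differ only by lossless merging or splitting of outputs, output-dependent shifts, and a group isomorphism between their distinguishable inputs.
The last two synthetic channels at infinitely many block lengths already force this conclusion.
Over $\Z_{q}$, we also show the following:
(i) the last synthetic channel alone, at all block lengths, determines every strictly positive channel if and only if $\gcd(q, \varphi(q)) = 1$ or $q = 4$;
(ii) positivity cannot be dropped for any $q \ge 8$; and
(iii) for prime $q$, equivalent channels, even with zeros, have isomorphic synthetic channels at every index except possibly the last.
\end{abstract}

\section{Introduction}

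Ar{\i}kan's polar transformation \cite{arikan} turns $2^{n}$ copies of a discrete memoryless channel (DMC) into $2^{n}$ synthetic channels.
It was extended to prime input alphabets in \cite{sasoglu} and to finite abelian groups in \cite{sahebi}.
A polar code is designed from scalar parameters of the synthetic channels, such as the symmetric capacity, the Bhattacharyya parameter, and the error probability.
None of these parameters changes when the inputs of a synthetic channel are permuted.

Several operations on the initial channel are known to preserve all these parameters.
Mori and Tanaka \cite[Section~IV]{mori} showed over finite fields that one may merge outputs with equal a posteriori distributions, shift each such distribution, and multiply the input by a nonzero constant.
Gulcu, Ye, and Barg \cite[Section~IV]{gulcu} used shifts over $\Z_{q}$ to reduce output alphabets without loss.
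Sakai and Iwata \cite[Definition~1]{sakai} took the preservation itself as a definition: two channels are \emph{equivalent} if corresponding synthetic channels have the same symmetric capacity of every order $\alpha$.
They proved that their generalized erasure channels are closed under the polar transformation up to this equivalence.
Their later work with Fujisaki \cite{fujisaki} uses mutual degradation instead.
All these results give sufficient conditions for equivalence.
To our knowledge, the converse has not been studied: \emph{how much of a channel can be recovered from the way it polarizes?}

In this paper, we answer this question for channels without zero transition probabilities.
Theorem~\ref{th:main} shows that the known operations, in their group form, account for every equivalence.
It also shows that the parameters of the last two synthetic channels, at infinitely many block lengths, determine those of all the others.
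The proof uses Laurent's theorem on exponential Diophantine equations \cite{laurent} and a Euclidean rigidity argument.
Over $\Z_{q}$, Theorem~\ref{th:last} decides when the last synthetic channel alone is enough, by a reduction to P{\'a}lfy's theorem on cyclic structures \cite{palfy}.
For channels with zeros, Theorem~\ref{th:zeros} gives new equivalences for every $q \ge 8$, and Theorem~\ref{th:prime} characterizes equivalence for prime $q$.
We treat only the standard transformation, which is the case $\gamma = 1$ of \cite{sakai}.

\section{Preliminaries}

\subsection{Discrete memoryless channels and their posteriors}

All alphabets are finite, all inputs are uniformly distributed, and outputs of probability zero are deleted.
Let $W : \mathcal{X} \to \mathcal{Y}$ be a DMC with $|\mathcal{X}| = q$.
We call $W(\cdot \mid x)$ a row and $W(y \mid \cdot)$ a column.
The channel is \emph{positive} if $W(y \mid x) > 0$ for all $x$ and $y$.
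The \emph{posterior} of $W$ is the random probability vector $p = P_{X|Y}(\cdot \mid Y)$.
The \emph{profile} of $W$ is the law of $p$ after its entries are sorted (cf.\ \cite[Section~IV]{mori}).

We write $W \simeq W'$ if the two posteriors have the same law.
This means that the channels coincide after proportional columns are merged and outputs are renamed.
For a map $\pi$ into $\mathcal{X}$, let $W \circ \pi$ be the channel $W(y \mid \pi(x))$.
Let $W^{[m]}$ be the channel giving $m$ independent observations of one input, and let $W \times W$ be the parallel channel with input alphabet $\mathcal{X}^{2}$.
These constructions respect $\simeq$.

The symmetric capacity of order $\alpha$ \cite{arimoto, sakai} is
\begin{align}
I_{\alpha}(W)
\coloneqq
\frac{\alpha}{\alpha-1} \ln \sum_{y} \bigg( \sum_{x} \frac{1}{q} W(y \mid x)^{\alpha} \bigg)^{1/\alpha}
=
\ln q + \frac{\alpha}{\alpha-1} \ln \Ex \bigg[ \Big( \sum_{x} p(x)^{\alpha} \Big)^{1/\alpha} \bigg]
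\label{def:I}
\end{align}
for $\alpha \in (0,1) \cup (1,\infty)$, and it is defined by limits for $\alpha \in \{0, 1, \infty\}$.
The next lemma identifies the information that it carries.

\begin{lemma}
\label{lem:profile}
If two $q$-ary input channels have the same $I_{\alpha}$ for all $\alpha$ in a nonempty open interval, then they have the same profile.
Conversely, the profile determines $I_{\alpha}$ for all $\alpha \in [0, \infty]$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:profile}]
The converse is clear from \eqref{def:I}.
For distinct sorted probability vectors $p_{j}$, the entire functions $D_{j}(\alpha) \coloneqq \sum_{x : p_{j}(x) > 0} p_{j}(x)^{\alpha}$ are distinct and positive on $\R$.
It suffices to show that the functions $D_{j}^{1/\alpha}$ are linearly independent on the interval.
Suppose that $\sum_{j} c_{j} D_{j}^{1/\alpha} = 0$ is a nontrivial relation with as few terms as possible.

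Let $z$ be a complex zero of some $D_{j}$, and let $o_{j} \ge 0$ be the order of $D_{j}$ at $z$.
Take a loop, based in the interval, which avoids $0$ and all zeros of the $D_{j}$, winds once around $z$, and winds around no other zero.
Continuing the relation $k$ times along the loop gives
\begin{align}
\sum_{j} c_{j} \, e^{2 \pi \mathrm{i} k o_{j} / \alpha} D_{j}(\alpha)^{1/\alpha} = 0
\qquad \text{for } k = 0, 1, 2, \dots .
\end{align}
For irrational $\alpha$, the numbers $e^{2 \pi \mathrm{i} o/\alpha}$, $o \in \Z$, are distinct.
By the Vandermonde determinant and continuity, the terms with any given value of $o_{j}$ therefore sum to zero.
Minimality forces all $o_{j}$ to be equal.

Thus the $D_{j}$ have the same zeros with the same multiplicities.
They have order at most one, and $D_{j}(1) = 1$, so Hadamard's factorization theorem gives $D_{j} = e^{a_{j}(1-\alpha)} D_{1}$ with distinct real $a_{j}$.
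The relation becomes $\sum_{j} c_{j} e^{a_{j}(1/\alpha - 1)} = 0$, which is impossible.
\end{IEEEproof}

We also use the Hellinger transform, a classical tool in the comparison of experiments \cite{torgersen}.
For $t \in \R^{\mathcal{X}}$ with $\sum_{x} t_{x} = 1$, put
\begin{align}
H_{W}(t)
\coloneqq
\sum_{y \, : \, W(y \mid \cdot) > 0} \ \prod_{x} W(y \mid x)^{t_{x}}
=
q \, \Ex \bigg[ \prod_{x} p(x)^{t_{x}} ; \ p > 0 \bigg] ,
\end{align}
where $p > 0$ means that all entries are positive.
Distinct positive probability vectors give linearly independent exponential functions of $t$.
Hence $H_{W}$ determines the law of the posterior on the event $\{p > 0\}$, and it determines a positive channel up to $\simeq$.
Note that $H_{W^{[m]}} = H_{W}^{m}$.

\begin{lemma}
\label{lem:max}
Let $W$ and $W'$ have input alphabet $\mathcal{X}$, and let $\mathcal{G}$ be a group of permutations of $\mathcal{X}$.
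If
\begin{align}
\max_{g \in \mathcal{G}} H_{W \circ g}(t) = \max_{g \in \mathcal{G}} H_{W' \circ g}(t)
\qquad \text{for all } t ,
\label{eq:max}
\end{align}
then $H_{W} = H_{W' \circ g}$ for some $g \in \mathcal{G}$.
Condition \eqref{eq:max} holds for the group of all permutations if $W^{[m]}$ and $(W')^{[m]}$ have the same profile for infinitely many $m$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:max}]
By \eqref{eq:max}, the product $\prod_{g, g'} (H_{W \circ g} - H_{W' \circ g'})$ vanishes on the hyperplane $\sum_{x} t_{x} = 1$.
Its factors are real analytic, so one of them vanishes identically.
Composing with $g^{-1}$ proves the first claim.
For the second, the sum of $H_{W \circ g}(t)^{m}$ over all permutations $g$ depends only on the profile of $W^{[m]}$.
Taking $m$th roots and letting $m \to \infty$ gives \eqref{eq:max}.
\end{IEEEproof}

\subsection{Polar transformations over a finite abelian group}

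Let the input alphabet be an abelian group $G$ of order $q \ge 2$.
The polar transformation of $W$ consists of
\begin{align}
W^{0}(y_{1}, y_{2} \mid u)
& \coloneqq
\sum_{x \in G} \frac{1}{q} W(y_{1} \mid u + x) W(y_{2} \mid x) ,
\label{def:W0} \\
W^{1}(y_{1}, y_{2}, u \mid x)
& \coloneqq
\frac{1}{q} W(y_{1} \mid u + x) W(y_{2} \mid x) .
\label{def:W1}
\end{align}
If $p$ and $p'$ are independent copies of the posterior of $W$, then the posteriors of $W^{0}$ and $W^{1}$ are, respectively,
\begin{align}
(p \star p')(u) \coloneqq \sum_{x} p(u+x) \, p'(x)
\qquad \text{and} \qquad
\frac{ p(u + \cdot) \, p'(\cdot) }{ (p \star p')(u) } \ \text{ with } u \text{ drawn from } p \star p' .
\label{eq:rules}
\end{align}
For a binary word $s = b_{1} \cdots b_{n}$ representing the integer $i$, write $W^{s} = W_{2^{n}}^{(i)} \coloneqq ( \cdots (W^{b_{1}})^{b_{2}} \cdots )^{b_{n}}$.
The last two synthetic channels at block length $2^{n}$ are $W^{1^{n-1}0}$ and $W^{1^{n}}$.

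\begin{definition}[{\cite[Definition~1]{sakai}}]
\label{def:equiv}
Two channels $W$ and $W'$ over $G$ are equivalent if $I_{\alpha}(W^{s}) = I_{\alpha}((W')^{s})$ for all binary words $s$, including the empty word, and all $\alpha \in [0, \infty]$.
\end{definition}

The \emph{symmetrization} of $W$ is $\widetilde{W}(y, v \mid x) \coloneqq W(y \mid x + v)/q$, where $v \in G$.
It has the same profile as $W$, and its rows are permutations of one another.
We have $\widetilde{W} \simeq \widetilde{W'}$ exactly when the posteriors of $W$ and $W'$, each taken up to translation, have the same law.
Renaming and merging outputs in \eqref{def:W0} and \eqref{def:W1} shows that
\begin{align}
\widetilde{W^{0}} \simeq (\widetilde{W})^{0}
\qquad \text{and} \qquad
\widetilde{W^{1}} \simeq (\widetilde{W})^{[2]} .
\label{eq:sym}
\end{align}
Let $K(W)$ be the subgroup of all $g \in G$ such that $W(\cdot \mid x + g) = W(\cdot \mid x)$ for every $x$.
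Two inputs give the same row of $\widetilde{W}$ exactly when their difference lies in $K(W)$.
So $\widetilde{W}$ may be viewed as a channel over $G/K(W)$ with distinct rows.

\begin{definition}
\label{def:iso}
Two channels $W$ and $W'$ over $G$ are isomorphic if $\widetilde{W} \simeq \widetilde{W'} \circ \psi$ for a group isomorphism $\psi : G/K(W) \to G/K(W')$.
\end{definition}

The group $\Z_{q}$ has one subgroup of each order dividing $q$, and units of its quotients lift to units modulo $q$.
For $G = \Z_{q}$, Definition~\ref{def:iso} thus says that $\widetilde{W} \simeq \widetilde{W'} \circ r$ for a \emph{multiplier}, that is, a map $x \mapsto rx$ with $\gcd(r, q) = 1$.
For prime $q$, this is the relation $\overset{\mathrm{a}(1)}{\sim}$ of Mori and Tanaka \cite{mori}.

Up to $\simeq$, the polar transformation commutes with group isomorphisms and with passing to $G/K(W)$, and neither operation changes $I_{\alpha}$.
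By \eqref{eq:sym}, isomorphic channels therefore have isomorphic synthetic channels and are equivalent, as in \cite{gulcu, mori}.

\section{Equivalence classes of positive channels}

In this section, we prove the converse for positive channels.

\begin{theorem}
\label{th:main}
Let $W$ and $W'$ be DMCs over a finite abelian group $G$, and suppose that $W$ is positive.
Then each of the following statements implies the others:
\begin{itemize}
\item[(a)] $W$ and $W'$ are isomorphic.
\item[(b)] $W$ and $W'$ are equivalent.
\item[(c)] For infinitely many $n$, the equality $I_{\alpha}\big( W_{2^{n}}^{(i)} \big) = I_{\alpha}\big( (W')_{2^{n}}^{(i)} \big)$ holds for $i \in \{ 2^{n}-2, 2^{n}-1 \}$ and all $\alpha$ in a nonempty open interval.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Only the implication from (c) to (a) remains.
We need the following result.

\begin{proposition}[Laurent \cite{laurent}]
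\label{prop:laurent}
The intersection of a finitely generated subgroup $\Gamma$ of $(\mathbb{C}^{\times})^{\ell}$ with the zero set of a system of polynomials is a finite union of cosets of subgroups of $\Gamma$.
\end{proposition}

Assume (c), and put $U \coloneqq \widetilde{W}$ and $U' \coloneqq \widetilde{W'}$.
By Lemma~\ref{lem:profile} and \eqref{eq:sym}, the channels $U^{[m]}$ and $(U')^{[m]}$ have the same profile for infinitely many $m$.
Likewise,
\begin{align}
(U^{[m]})^{0} \text{ and } ((U')^{[m]})^{0} \text{ have the same profile for infinitely many } m .
\label{eq:hyp}
\end{align}
The first fact shows that $U'$ is positive, and then Lemma~\ref{lem:max} gives
\begin{align}
U \simeq U' \circ \pi \qquad \text{for some bijection } \pi .
\label{eq:pi}
\end{align}
Counting distinct rows, we get $|K(W)| = |K(W')|$.
Hence \eqref{eq:hyp} and \eqref{eq:pi} remain true over the two quotient groups.
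From now on, $G$ and $G'$ denote these quotients and $q$ denotes their common order, so that $U$ and $U'$ have distinct rows.
We may assume $q \ge 2$.

Put $Q \coloneqq U \times U$, and let $\mathcal{Z}$ be its output alphabet.
Primes denote the corresponding objects for $U'$.
The \emph{fibers} of $G^{2}$ are the sets $\{ (x + u, x) \mid x \in G \}$ for $u \in G$.
A bijection is \emph{fibered} if it maps fibers onto fibers.
The first two parts below produce a fibered bijection $\Phi : G^{2} \to (G')^{2}$ with $Q \simeq Q' \circ \Phi$.
The third part extracts a group isomorphism from $\Phi$.

\subsection{First part: Separating the terms of a likelihood}

For $x \in G$ and $j \in \{1, 2\}$, let $\lambda_{j}(x) \in \R^{\mathcal{Z}}$ have the coordinate $\ln U(y_{j} \mid x)$ at $(y_{1}, y_{2})$.
The maps $\lambda_{j}$ are injective.
Let $E_{j}$ be the span of the differences $\lambda_{j}(x) - \lambda_{j}(x')$.
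A vector in $E_{1} \cap E_{2}$ has all coordinates equal.
Its coordinates also sum to zero, because the rows of $U$ are permutations of one another.
Thus $E_{1} \cap E_{2} = \{0\}$.
The dimension of $E_{j}$ is unchanged by merging proportional columns or permuting inputs, so \eqref{eq:pi} gives
\begin{align}
\dim (E_{1} \oplus E_{2}) = \dim (E_{1}' \oplus E_{2}') .
\label{eq:dim}
\end{align}
For $k \in \Z^{\mathcal{Z}}$, define
\begin{align}
F_{k}(x_{1}, x_{2}) \coloneqq e^{\langle k, \lambda_{1}(x_{1}) + \lambda_{2}(x_{2}) \rangle}
\qquad \text{and} \qquad
S_{k}(u) \coloneqq \sum_{x \in G} F_{k}(x + u, x) .
\end{align}
The channels $Q^{[m]}$ and $(U^{[m]})^{0}$ have the same output distribution on $\mathcal{Z}^{m}$.
If $k$ counts the occurrences of each symbol in the output, their posteriors are proportional to $F_{k}$ and $S_{k}$, respectively.
The next lemma recovers the individual terms from the sums for most $k$.

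\begin{lemma}
\label{lem:terms}
There is a finite union $\mathcal{H}$ of affine hyperplanes of $\R^{\mathcal{Z}}$ with the following property.
Let $k \in \Z^{\mathcal{Z}} \setminus \mathcal{H}$ and $k' \in \Z^{\mathcal{Z}'}$.
If $S'_{k'} \circ \tau$ is proportional to $S_{k}$ for a bijection $\tau : G \to G'$, then $F'_{k'} \circ \Phi$ is proportional to $F_{k}$ for a fibered bijection $\Phi$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:terms}]
For each $\tau$, let $\mathcal{S}_{\tau}$ be the set of integer pairs $(k, k')$ satisfying
\begin{align}
S_{k}(u) \, S'_{k'}(\tau v) = S_{k}(v) \, S'_{k'}(\tau u)
\qquad \text{for all } u, v \in G .
\label{eq:cross}
\end{align}
The map $(k, k') \mapsto (F_{k}, F'_{k'})$ is a homomorphism into $(\mathbb{C}^{\times})^{2q^{2}}$, and \eqref{eq:cross} is polynomial in its coordinates.
By Proposition~\ref{prop:laurent}, each $\mathcal{S}_{\tau}$ is a finite union of cosets.
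Call one of these cosets \emph{thin} if its subgroup projects to a subgroup of infinite index in $\Z^{\mathcal{Z}}$.
The projection of a thin coset lies in an affine hyperplane.
Let $\mathcal{H}$ be the union of one such hyperplane for each thin coset and each $\tau$.

Let $(k, k') \in \mathcal{S}_{\tau}$ with $k \notin \mathcal{H}$.
This pair lies in a coset that is not thin.
Hence there are an integer $N \ge 1$ and an integer matrix $B$ such that
\begin{align}
(k + Nh, \ k' + Bh) \in \mathcal{S}_{\tau}
\qquad \text{for all } h \in \Z^{\mathcal{Z}} .
\label{eq:family}
\end{align}
Consider the following functions of $h$:
\begin{align}
a_{x} = e^{\langle k + Nh, \lambda_{1}(x) \rangle} , \quad
b_{x} = e^{\langle k + Nh, \lambda_{2}(x) \rangle} , \quad
a'_{x} = e^{\langle k' + Bh, \lambda'_{1}(x) \rangle} , \quad
b'_{x} = e^{\langle k' + Bh, \lambda'_{2}(x) \rangle} .
\end{align}
Each is a monomial $c \, e^{\langle h, \eta \rangle}$, with exponent $\eta = N \lambda_{j}(x)$ or $\eta = B^{\top} \lambda'_{j}(x)$.
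These exponents generate a free abelian group of finite rank.
Distinct real exponents give distinct characters of $\Z^{\mathcal{Z}}$, which are linearly independent.
So the monomials with exponents in this group span a Laurent polynomial ring over $\mathbb{C}$.
It has unique factorization, and its units are the nonzero monomials.

For a nonzero element $f$ of this ring, let $\dir(f)$ be the real span of the differences of its exponents.
The Newton polytope of a product is the sum of the Newton polytopes, so $\dir(fg) = \dir(f) + \dir(g)$.
Moreover, $\dir(f) = \{0\}$ only for units.

Put $s_{u} \coloneqq \sum_{x} a_{x+u} b_{x}$ and $s'_{u} \coloneqq \sum_{x} a'_{x+u} b'_{x}$.
We claim that the $s_{u}$ have no common irreducible factor.
For a character $\chi$ of $G$, write $\hat{a}(\chi) \coloneqq \sum_{x} \chi(x) a_{x}$, and define $\hat{b}(\chi)$ likewise.
These elements are nonzero, with $\dir(\hat{a}(\chi)) = E_{1}$ and $\dir(\hat{b}(\chi)) = E_{2}$, and
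\begin{align}
\sum_{u} \chi(u) \, s_{u} = \hat{a}(\chi) \, \hat{b}(\bar{\chi}) .
\end{align}
A common irreducible factor would divide $\hat{a}(\chi)$ or $\hat{b}(\bar{\chi})$ for every $\chi$.
Since $E_{1} \cap E_{2} = \{0\}$, it cannot divide elements of both kinds.
It would therefore divide every $\hat{a}(\chi)$ or every $\hat{b}(\chi)$.
By Fourier inversion it would divide a monomial, which is impossible.
This proves the claim.

By \eqref{eq:family}, we have $s_{u} s'_{\tau v} = s_{v} s'_{\tau u}$ for all $u$ and $v$.
The claim then gives a ring element $\rho$ with
\begin{align}
s'_{\tau u} = \rho \, s_{u} \qquad \text{for all } u \in G .
\label{eq:rho}
\end{align}
Summing over $u$ yields $\hat{a}'(1) \hat{b}'(1) = \rho \, \hat{a}(1) \hat{b}(1)$, and hence $B^{\top}(E'_{1} \oplus E'_{2}) \supseteq E_{1} \oplus E_{2}$.
By \eqref{eq:dim}, the map $B^{\top}$ is injective on $E'_{1} \oplus E'_{2}$.
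Thus the $a'_{x}$ have distinct exponents, so do the $b'_{x}$, and $B^{\top} E'_{1} \cap B^{\top} E'_{2} = \{0\}$.
The proof of the claim now applies to the $s'_{u}$, which shows that $\rho$ is a unit.

Each side of \eqref{eq:rho} is therefore a sum of $q$ monomials with distinct exponents, and the two sums agree term by term.
These matchings form a fibered bijection $\Phi$.
Setting $h = 0$ proves the lemma.
\end{IEEEproof}

\subsection{Second part: Matching the probabilities}

Identify $(G')^{2}$ with $G^{2}$ by any fibered bijection, and let $\mathcal{G}$ be the group of fibered permutations of $G^{2}$.
Fix $t \in \R^{G^{2}}$ with $\sum_{\xi} t_{\xi} = 1$.
For a positive function $F$ on $G^{2}$, put
\begin{align}
\theta(F) \coloneqq \frac{ \sum_{g \in \mathcal{G}} \prod_{\xi} F(g \xi)^{t_{\xi}} }{ \sum_{\xi} F(\xi) } .
\end{align}
This positive quantity is unchanged when $F$ is scaled or composed with an element of $\mathcal{G}$.

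Let $k$ be the random count vector of the output of $Q^{[m]}$.
It takes a given value with probability $q^{-2} \binom{m}{k} \sum_{\xi} F_{k}(\xi)$, where $\binom{m}{k}$ is the multinomial coefficient.
For every set $\mathcal{A}$, we thus have
\begin{align}
q^{2} \, \Ex[ \theta(F_{k}) ; \ k \in \mathcal{A} ]
=
\sum_{g \in \mathcal{G}} H_{Q \circ g}(t)^{m} \, \mu_{g, m}(\mathcal{A}) .
\label{eq:tilt}
\end{align}
Here $\mu_{g,m}$ is the multinomial law with $m$ trials and cell probabilities proportional to $\prod_{\xi} Q(z \mid g\xi)^{t_{\xi}}$, $z \in \mathcal{Z}$.
These probabilities are positive and do not depend on $m$.

The $\mu_{g,m}$-probability of a fixed hyperplane $\langle c, k \rangle = b$ tends to zero.
Indeed, if $c$ is a nonzero constant vector, the equation fails for large $m$.
Otherwise $\langle c, k \rangle$ is a sum of $m$ nondegenerate i.i.d.\ variables, and the central limit theorem applies.
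Hence $\mu_{g,m}(\mathcal{H}) \to 0$.

For each $m$ in \eqref{eq:hyp}, couple $k$ and $k'$ so that the sorted posteriors of $(U^{[m]})^{0}$ and $((U')^{[m]})^{0}$ coincide.
Lemma~\ref{lem:terms} gives $\theta(F_{k}) = \theta(F'_{k'})$ whenever $k \notin \mathcal{H}$.
It follows from \eqref{eq:tilt} that
\begin{align}
(1 - o(1)) \sum_{g \in \mathcal{G}} H_{Q \circ g}(t)^{m}
\le
\sum_{g \in \mathcal{G}} H_{Q' \circ g}(t)^{m} .
\end{align}
Taking $m$th roots, we obtain $\max_{g} H_{Q \circ g}(t) \le \max_{g} H_{Q' \circ g}(t)$.
The reverse inequality follows by exchanging $U$ and $U'$.
Lemma~\ref{lem:max} now gives a fibered bijection $\Phi : G^{2} \to (G')^{2}$ with
\begin{align}
Q \simeq Q' \circ \Phi .
\label{eq:Phi}
\end{align}

\subsection{Third part: Recovering the group operation}

Translations of $(G')^{2}$ are fibered and preserve $Q'$ up to $\simeq$, so we may assume $\Phi(0,0) = (0,0)$.
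The fiber through $(0,0)$ is the diagonal.
Hence $\Phi(x, x) = (\psi(x), \psi(x))$ for a bijection $\psi$ with $\psi(0) = 0$.
Restricting \eqref{eq:Phi} to the diagonal gives $H_{U}^{2} = H_{U' \circ \psi}^{2}$, and so $U \simeq U' \circ \psi$.

It remains to prove that $\psi$ is a homomorphism.
We now identify $G'$ with $G$ through $\psi$.
One set then carries two abelian group operations, $+$ and $\boxplus$, with the same zero.
The translations of both preserve $U$ up to $\simeq$, and $Q \simeq Q \circ \Phi$.

For a positive channel $A$ with input alphabet $\mathcal{X}$, let $\omega$ be the output distribution proportional to $\prod_{x} A(y \mid x)^{1/|\mathcal{X}|}$, and put
\begin{align}
\delta_{A}(x, x')^{2} \coloneqq \operatorname{Var}_{y \sim \omega} \bigg[ \ln \frac{A(y \mid x)}{A(y \mid x')} \bigg] .
\end{align}
This is a Euclidean distance between distinct rows, and it depends only on the class of $A$ under $\simeq$.
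For $A = Q$, the distribution $\omega$ is a product, so $\delta_{Q}^{2}$ is the sum of $\delta_{U}^{2}$ over the two coordinates.

Realize $(G, \delta_{U})$ as a set $P$ that spans a Euclidean space $E$ and has its centroid at the origin.
Every translation of either operation is an isometry of $P$, so it extends to an orthogonal map of $E$.
Similarly, $\Phi$ is an isometry of $P \times P$ and extends to an orthogonal map of $E \oplus E$.
This map fixes every vector $(v, v)$.
It therefore sends $(v, -v)$ to $(Jv, -Jv)$ for an orthogonal map $J$ of $E$.
With $\Pi \coloneqq (I + J)/2$ and $\Pi^{\perp} \coloneqq I - \Pi$, we have
\begin{align}
\Phi(v, w) = (\Pi v + \Pi^{\perp} w, \ \Pi^{\perp} v + \Pi w) .
\label{eq:swap}
\end{align}

Fix $w \in P$.
The first coordinate in \eqref{eq:swap} is $w + \Pi(v - w)$, so $\Pi$ maps the finite spanning set $P - w$ into itself.
Thus $\Pi$ has finitely many distinct powers, and each of its eigenvalues has modulus $0$ or $1$.
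These eigenvalues are $(1 + \zeta)/2$, where $\zeta$ is an eigenvalue of $J$ and $|\zeta| = 1$.
Hence $\zeta = \pm 1$, and $\Pi$ is an orthogonal projection.

The fibers are the graphs $\{ (Tv, v) \mid v \in P \}$ of the translations $T$.
So $\Phi$ pairs the $+$-translations $T$ bijectively with the $\boxplus$-translations $T'$.
By \eqref{eq:swap} and linearity,
\begin{align}
T' ( \Pi^{\perp} T v + \Pi v ) = \Pi T v + \Pi^{\perp} v
\qquad \text{for all } v \in E .
\label{eq:graph}
\end{align}
For $v \in \ker \Pi$, taking norms gives $\| \Pi^{\perp} T v \|^{2} = \| \Pi T v \|^{2} + \| v \|^{2}$.
The left side is at most $\|v\|^{2}$, so $\Pi T v = 0$.
Thus every $T$ preserves $\ker \Pi$ and, being orthogonal, commutes with $\Pi$.
Equation \eqref{eq:graph} then reads
\begin{align}
T' = T \, \Pi + T^{-1} \Pi^{\perp} .
\end{align}
Consequently $T'$ commutes with every $+$-translation.
As a permutation of $G$, it therefore satisfies $T'(x) = x + T'(0)$.
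Taking $T'(x) = x \boxplus u$ gives $x \boxplus u = x + u$ for all $x$ and $u$.
Hence $\psi$ is a group isomorphism, which proves Theorem~\ref{th:main}.
\end{IEEEproof}

When the output alphabet size is bounded, finitely many block lengths suffice.

\begin{corollary}
\label{cor:finite}
For every $G$ and $M$, there is an $n_{0}$ with the following property.
Two positive channels over $G$ with at most $M$ outputs are isomorphic if the equalities in Theorem~\ref{th:main}(c) hold for $1 \le n \le n_{0}$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:finite}]
After splitting outputs, both channels have exactly $M$ of them.
Two profiles coincide exactly when every symmetric polynomial has the same expectation under both.
For a synthetic channel, each such expectation is a rational function of the initial transition probabilities, with a positive denominator.
By Lemma~\ref{lem:profile}, the equalities for each $n$ thus form a system of polynomial equations in a fixed finite set of variables.
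By Hilbert's basis theorem, finitely many of these systems imply all the others, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

\begin{remark}
The single order $\alpha = 1$ is not enough in Theorem~\ref{th:main}.
Let $G = \Z_{2} \times \Z_{3}$, and let the posterior be a product $a \otimes b$ of two random vectors.
The rules \eqref{eq:rules} act on each factor separately, and entropy is additive.
So every $I_{1}(W^{s})$ depends only on the marginal laws of $a$ and $b$.
Let each factor be uniform with probability $1/2$, and a translate of a fixed positive nonuniform vector otherwise.
Making the factors uniform simultaneously, or never simultaneously, gives two positive channels with different profiles and the same $I_{1}(W^{s})$ for all $s$.
\end{remark}

\subsection{Special case: only the last synthetic channel is observed}

Over $\Z_{q}$, whether the index $2^{n} - 2$ is needed depends on the arithmetic of $q$.
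Let $\varphi$ denote Euler's function.

\begin{theorem}
\label{th:last}
The following statement holds if and only if $\gcd(q, \varphi(q)) = 1$ or $q = 4$:
any two positive channels $W$ and $W'$ over $\Z_{q}$ with $I_{\alpha}(W^{1^{n}}) = I_{\alpha}((W')^{1^{n}})$ for all $n$ and $\alpha$ are isomorphic.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:last}]
A \emph{cyclic structure} is a family of relations on $\Z_{q}$, of any arities, each invariant under translations.

\begin{proposition}[P{\'a}lfy \cite{palfy}; see also \cite{dobson}]
\label{prop:palfy}
Every two isomorphic cyclic structures on $\Z_{q}$ are isomorphic through a multiplier if and only if $\gcd(q, \varphi(q)) = 1$ or $q = 4$.
\end{proposition}

Sufficiency follows from the next lemma, which allows zeros for later use.

\begin{lemma}
\label{lem:multiplier}
Let $\gcd(q, \varphi(q)) = 1$ or $q = 4$, and let $W$ and $W'$ be any DMCs over $\Z_{q}$.
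If $W^{1^{n}}$ and $(W')^{1^{n}}$ have the same profile for all $n$, then $H_{\widetilde{W}} = H_{\widetilde{W'} \circ r}$ for a multiplier $r$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:multiplier}]
Put $U \coloneqq \widetilde{W}$ and $U' \coloneqq \widetilde{W'}$.
By \eqref{eq:sym} and Lemma~\ref{lem:max}, we have $H_{U} = H_{U' \circ \pi}$ for a permutation $\pi$.
Regard a permutation $g$ as the tuple $(g(0), \dots, g(q-1))$.
Then
\begin{align}
\mathcal{R} \coloneqq \{ g \mid H_{U \circ g} = H_{U} \}
\qquad \text{and} \qquad
\mathcal{R}' \coloneqq \{ g \mid H_{U' \circ g} = H_{U} \}
\end{align}
are translation-invariant $q$-ary relations with $\mathcal{R}' = \pi \mathcal{R}$.
By Proposition~\ref{prop:palfy}, we have $\mathcal{R}' = r \mathcal{R}$ for a multiplier $r$.
Since $\mathcal{R}$ contains the identity, $r \in \mathcal{R}'$.
\end{IEEEproof}

For every other $q$, Proposition~\ref{prop:palfy} gives cyclic structures $\mathcal{R}$ and $\pi \mathcal{R}$ that are not isomorphic through a multiplier.
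Let $\mathcal{A}$ be the automorphism group of $\mathcal{R}$.
Both $\mathcal{A}$ and $\pi \mathcal{A} \pi^{-1}$ contain all translations.
Take a probability vector $p$ with distinct positive entries, and define
\begin{align}
W(a \mid x) \coloneqq \frac{q \, p(a(x))}{|\mathcal{A}|} \quad \text{for } a \in \mathcal{A} ,
\qquad
W' \coloneqq W \circ \pi^{-1} .
\label{eq:orbit}
\end{align}
The rows sum to one because $\mathcal{A}$ is transitive.
A permutation $g$ satisfies $W \circ g \simeq W$ exactly when $g \in \mathcal{A}$.
Both channels are therefore translation invariant, so $\widetilde{W} \simeq W$ and $\widetilde{W'} \simeq W'$.
By \eqref{eq:sym}, their last synthetic channels have the same profile.
If $W \simeq W' \circ r$ for a multiplier $r$, then $\pi^{-1} r \in \mathcal{A}$ and $r \mathcal{R} = \pi \mathcal{R}$, a contradiction.
\end{IEEEproof}

\begin{example}
The smallest exceptional size is $q = 6$.
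On $\Z_{6} \cong \Z_{3} \times \Z_{2}$, let $\mathcal{A}$ consist of the $36$ maps $(x_{1}, x_{2}) \mapsto (\pm x_{1} + c_{x_{2}}, x_{2} + e)$, where the sign does not depend on $x_{2}$.
Let $\pi$ negate $x_{1}$ only when $x_{2} = 0$.
Then $\pi$ normalizes $\mathcal{A}$ and lies outside it, while both multipliers lie inside it.
So \eqref{eq:orbit} gives nonisomorphic positive channels whose last synthetic channels always have the same $I_{\alpha}$.
By Theorem~\ref{th:main}, the index $2^{n} - 2$ distinguishes them for all large $n$.
\end{example}

\section{Channels with zero transition probabilities}

In this section, $G = \Z_{q}$.
We first show that zeros create further equivalences.

\begin{theorem}
\label{th:zeros}
For every $q \ge 8$, there are equivalent DMCs over $\Z_{q}$ that are not isomorphic.
For $q \ge 9$, they can be chosen as additive noise channels with four noise values.
\end{theorem}

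The first construction below reflects one factor of a convolution, which is the classical source of homometric sets \cite{rosenblatt}.
The second is modeled on the generalized multipliers used for circulant graphs \cite{muzychuk}.
In each case, the point is to respect both rules in \eqref{eq:rules}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:zeros}]
All posteriors are taken up to translation.

Let $q \ge 9$.
For probability vectors $a$ and $b$ on $\{0, 1\}$, let $[a, b]_{\pm}$ be the law of $X_{a} \pm 3 X_{b}$ in $\Z_{q}$, where $X_{a} \sim a$ and $X_{b} \sim b$ are independent.
Let $W_{\pm}$ subtract from its input a noise with law $[(2/3, 1/3), (3/4, 1/4)]_{\pm}$.
Its posterior has the entries $1/2$, $1/4$, $1/6$, $1/12$ at $0$, $1$, $\pm 3$, $1 \pm 3$.
An affine map carrying one posterior to the other must fix $0$ and $1$ and send $3$ to $-3$.
This is impossible, so $W_{+}$ and $W_{-}$ are not isomorphic.

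The nine residues $i + 3j$ with $i, j \in \{-1, 0, 1\}$ are distinct.
When the second rule in \eqref{eq:rules} is applied to $[a, b]_{\pm}$ and $[a', b']_{\pm}$, the value $u$ therefore reveals exactly the two integers $X_{a} - X_{a'}$ and $X_{b} - X_{b'}$.
The two factors are thus updated separately.
By induction, the posterior of $W_{\pm}^{1^{n}}$ is $[a, b]_{\pm}$, where $a$ and $b$ are independent random vectors whose laws do not depend on the sign.
Hence $W_{+}^{1^{n}}$ and $W_{-}^{1^{n}}$ have the same profile.

The posterior of $W_{\pm}^{1^{n}0}$ is then the law of
\begin{align}
(X_{a} - X_{a'}) \pm 3 (X_{b} - X_{b'}) ,
\end{align}
given $(a, b)$ and an independent copy $(a', b')$.
Exchanging $b$ and $b'$ preserves the joint law of the four vectors and reverses the sign.
Thus $W_{+}^{1^{n}0}$ and $W_{-}^{1^{n}0}$ are isomorphic.
Every word equals $1^{n}$ or begins with $1^{n}0$ for some $n \ge 0$, so $W_{+}$ and $W_{-}$ are equivalent.

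Let $q = 8$, and write $\check{p}(x) \coloneqq p(-x)$.
Say that $p$ has type I if it is supported on a coset of $2\Z_{8}$, and type II if it is invariant under translation by $4$.
Put $\sigma(p) \coloneqq p$ for type I and $\sigma(p) \coloneqq \check{p}$ for type II.
If $p$ has both types, then $\check{p}$ is a translate of $p$, so $\sigma$ is well defined.

We check that $\sigma$ commutes, in law, with both rules in \eqref{eq:rules}.
This is clear for two vectors of the same type, since the rules preserve that type and commute with reflection.
Let $p$ be supported on $2\Z_{8}$, and let $p'$ have type II.
The vectors $p \star p'$ and $p' \star p$ have type II.
They depend on $p$ only through $p(\cdot) + p(\cdot + 4)$, which is invariant under reflection.
So replacing $p'$ by $\check{p}'$ reflects them.
The second rule, in either order, produces the vectors $p(\cdot) \, p'(\cdot + u)$ of type I, normalized and weighted by their masses.
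For even $x$, we have $\check{p}'(x + u) = p'(x - u)$.
So replacing $p'$ by $\check{p}'$ only permutes these vectors.

Now take $p = (4,0,3,0,2,0,1,0)/10$ and $p' = (4,3,2,1,4,3,2,1)/20$.
Let $W$ subtract a noise with law $p$ or $p'$ according to a fair coin shown to the receiver.
Define $W'$ likewise with $p$ and $\check{p}'$.
For every $s$, the posterior of $(W')^{s}$ is distributed as the image under $\sigma$ of that of $W^{s}$.
Since $\sigma$ only permutes entries, the channels are equivalent.
A multiplier relating them would need $r \equiv 1 \pmod 4$ because of $p$, and $r \equiv -1 \pmod 4$ because of $p'$.
Hence they are not isomorphic.
\end{IEEEproof}

\begin{remark}
Despite their zeros, the generalized erasure channels $V$ of \cite[Definition~2]{sakai} are determined up to isomorphism.
The posteriors of $V$ and $V^{0}$ are uniform on cosets.
If $W$ is equivalent to $V$, then the posteriors of $W$ and $W^{0}$ are uniform on their supports by Lemma~\ref{lem:profile}.
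Let a posterior $p$ of $W$ have support $A$.
Then $p \star p$ is a posterior of $W^{0}$ with the value $1/|A|$ at $0$.
So $|A - A| = |A|$, and $A$ is a coset.
Subgroups of $\Z_{q}$ are determined by their orders, so equality of the profiles gives $\widetilde{W} \simeq \widetilde{V}$.
\end{remark}

\subsection{Special case: the input alphabet size is a prime}

In the construction for $q \ge 9$, the two channels become isomorphic at the first use of \eqref{def:W0}.
For prime $q$, every equivalence behaves in this way.

\begin{theorem}
\label{th:prime}
Let $q$ be prime.
Two DMCs $W$ and $W'$ over $\Z_{q}$, possibly with zeros, are equivalent if and only if the following holds for every $n \ge 0$:
the channels $W_{2^{n}}^{(i)}$ and $(W')_{2^{n}}^{(i)}$ are isomorphic for all $i < 2^{n} - 1$, and they have the same profile for $i = 2^{n} - 1$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:prime}]
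Sufficiency and the equality of profiles follow from Lemma~\ref{lem:profile}.
Both equivalence and isomorphism pass to synthetic channels.
It therefore suffices to prove that $W^{0}$ and $(W')^{0}$ are isomorphic whenever $W$ and $W'$ are equivalent.

Let $p$ be the posterior of $W^{0}$.
Its law is invariant under reflection, as one sees by exchanging the two copies in \eqref{eq:rules}.
Hence the posterior of $W^{0^{j+1}}$ is distributed as the convolution of $m = 2^{j}$ independent copies of $p$.
Apply Lemma~\ref{lem:multiplier} to $W^{0^{j+1}}$ and $(W')^{0^{j+1}}$.
One multiplier $r$ occurs for infinitely many $j$, and we replace $W'$ by $W' \circ r$.
For these $j$, the laws of the two convolutions, taken up to translation, agree on positive vectors.

Let $\chi_{1}, \dots, \chi_{\ell}$ be characters of $\Z_{q}$ with trivial product, and put
\begin{align}
f(p) \coloneqq \prod_{i=1}^{\ell} \sum_{x} \chi_{i}(x) \, p(x) .
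\label{eq:moment}
\end{align}
The function $f$ is translation invariant, is multiplicative under convolution, and equals $1$ at point masses.
Put $M \coloneqq \Ex[f(p)]$.
By \eqref{eq:rules}, this is the squared modulus of the corresponding expectation for $W$, so $M \ge 0$.
Let $w$ be the probability that $p$ is a point mass.
It is determined by the profile, so it is the same for $W'$.

By the Cauchy--Davenport theorem, a convolution of $q - 1$ vectors that are not point masses is positive.
Separating the $m$ factors into point masses and other vectors, we get
\begin{align}
M^{m}
=
\Ex[ f(p_{1} \ast \cdots \ast p_{m}) ; \ p_{1} \ast \cdots \ast p_{m} > 0 ]
+ w^{m} + \sum_{i=1}^{q-2} \binom{m}{i} w^{m-i} c_{i}
\end{align}
for $m \ge q$, where the $c_{i}$ do not depend on $m$.
Subtracting the same identity for $W'$ gives, for infinitely many $m$,
\begin{align}
M^{m} - (M')^{m} = \sum_{i=1}^{q-2} \binom{m}{i} w^{m-i} (c_{i} - c'_{i}) .
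\label{eq:growth}
\end{align}
If $w = 0$, then $M = M'$.
If $w > 0$, divide \eqref{eq:growth} by $w^{m}$.
The right side becomes a polynomial in $m$ without constant term.
The left side is either bounded or grows exponentially in absolute value, because $M, M' \ge 0$.
So the polynomial is zero, and again $M = M'$.

Thus \eqref{eq:moment} has the same expectation under the symmetrizations of $W^{0}$ and $(W')^{0}$.
If the product of the characters is nontrivial, both expectations vanish by translation invariance.
Fourier coefficients are linear coordinates on the posterior, so the two symmetrized posteriors have the same moments of all orders.
Their finitely supported laws therefore coincide.
\end{IEEEproof}

\section{Conclusion}

We determined the equivalence classes of \cite[Definition~1]{sakai} for positive DMCs over finite abelian groups under Ar{\i}kan's transformation.
By Theorem~\ref{th:main}, they are the isomorphism classes, and the last two synthetic channels at infinitely many block lengths separate them.
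Theorem~\ref{th:last} found the cyclic groups for which the last synthetic channel suffices.
For channels with zeros over $\Z_{q}$, Theorem~\ref{th:zeros} showed that equivalence is strictly coarser than isomorphism when $q \ge 8$, and Theorem~\ref{th:prime} characterized it when $q$ is prime.

For $q = 2$, Lemma~\ref{lem:profile} already shows that equivalent channels are isomorphic.
We have not decided whether positivity can be dropped for $3 \le q \le 7$, and we have not treated the transformations of \cite{sakai} with $\gamma \neq 1$.

\begin{thebibliography}{99}

\bibitem{arikan}
E.~Ar{\i}kan,
``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{arimoto}
S.~Arimoto,
``Information measures and capacity of order $\alpha$ for discrete memoryless channels,''
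in \emph{Topics in Information Theory, Colloq.\ Math.\ Soc.\ J.\ Bolyai}, vol.~16, pp.~41--52, 1977.

\bibitem{dobson}
E.~Dobson,
``On the proof of a theorem of P{\'a}lfy,''
\emph{Electron.\ J.\ Combin.}, vol.~13, no.~1, \#N16, 2006.

\bibitem{gulcu}
T.~C.~Gulcu, M.~Ye, and A.~Barg,
``Construction of polar codes for arbitrary discrete memoryless channels,''
arXiv:1603.05736, 2016.

\bibitem{laurent}
M.~Laurent,
``{\'E}quations diophantiennes exponentielles,''
\emph{Invent.\ Math.}, vol.~78, pp.~299--327, 1984.

\bibitem{mori}
R.~Mori and T.~Tanaka,
``Source and channel polarization over finite fields and Reed--Solomon matrices,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, no.~5, pp.~2720--2736, 2014.

\bibitem{muzychuk}
M.~Muzychuk,
``A solution of the isomorphism problem for circulant graphs,''
\emph{Proc.\ London Math.\ Soc.}, vol.~88, no.~1, pp.~1--41, 2004.

\bibitem{palfy}
P.~P.~P{\'a}lfy,
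``Isomorphism problem for relational structures with a cyclic automorphism,''
\emph{European J.\ Combin.}, vol.~8, no.~1, pp.~35--43, 1987.

\bibitem{rosenblatt}
J.~Rosenblatt and P.~D.~Seymour,
``The structure of homometric sets,''
\emph{SIAM J.\ Algebraic Discrete Methods}, vol.~3, no.~3, pp.~343--350, 1982.

\bibitem{sahebi}
A.~G.~Sahebi and S.~S.~Pradhan,
``Multilevel channel polarization for arbitrary discrete memoryless channels,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~59, no.~12, pp.~7839--7857, 2013.

\bibitem{sakai}
Y.~Sakai and K.~Iwata,
``A generalized erasure channel in the sense of polarization for binary erasure channels,''
arXiv:1604.04413, 2016.

\bibitem{fujisaki}
Y.~Sakai, K.~Iwata, and H.~Fujisaki,
``Modular arithmetic erasure channels and their multilevel channel polarization,''
arXiv:1804.09016, 2018.

\bibitem{sasoglu}
E.~{\c{S}}a{\c{s}}o{\u{g}}lu, E.~Telatar, and E.~Ar{\i}kan,
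``Polarization for arbitrary discrete memoryless channels,''
\emph{Proc.\ IEEE Inf.\ Theory Workshop}, Taormina, Italy, pp.~144--148, 2009.

\bibitem{torgersen}
E.~Torgersen,
\emph{Comparison of Statistical Experiments.}
Cambridge: Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
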